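# On proving duality for Lyapunov type optimization problems without Lyapunov's theorem

Claude

*Autonomous unpublished manuscript*

A short proof is given of Balder's Fritz John type duality theorem for problems with finitely many integral constraints. The necessity part concerns a nonatomic finite measure space, a decomposable set of controls with values in a Suslin space, and an additional convex variable. The integrands need not be convex or continuous. If the data take the value $+\infty$, the minimum principles refer to their effective domains, and an example shows that they must. The proof uses neither Lyapunov's convexity theorem, nor a separation theorem, nor an interchange of infimum and integral.

## 1 Introduction

In [5] E.J. Balder considered the problem

$$(P_L)\qquad \inf_{u\in\mathcal U,\,x\in X}\{I_{f_0}(u)+g_0(x) : I_{f_i}(u)+g_i(x)\bowtie 0,\ i=1,\dots,m\},$$

where $I_{f_i}(u):=\int_T f_i(t,u(t))\,\mu(dt)$ and each $\bowtie$ stands for $\le$ or $=$. His main result [5, Theorem 2.2] is restated as Theorem 2.1 below. For nonatomic $\mu$, decomposable $\mathcal U$ and a problem that is convex in $x$, it provides each optimal solution with multipliers for which the Lagrangian is minimized pointwise in $t$. This extends a theorem in [1, §4.3.3], and it leads to existence criteria such as that of P. Kaiser [10].

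The proof in [5] has three stages. Lyapunov's theorem shows that a set of attainable values is convex. A separation theorem then produces the multipliers. Finally, a reduction theorem, which rests on measurable projection and selection, moves the infimum inside the integral. This use of Lyapunov's theorem goes back at least to R.J. Aumann and M. Perles [3], and it also underlies the infinite-dimensional results of N. Sagara [14]. Short proofs of Lyapunov's theorem are available [2, 12]; the well-known one in [12] uses weak star compactness and the Krein-Milman theorem. A general Lagrange principle that covers Lyapunov problems is given in [4].

The present proof needs no convexity of the attainable set. We look for a multiplier that is nonnegative on the *essential values* of $f(t,s)-f(t,\hat u(t))$, where $f=(f_0,\dots,f_m)$ and $\hat u$ is the optimal control. Such a multiplier gives the pointwise minimum principle at once. If there is no multiplier, a single exhaustion argument (Lemma 2.3) produces a feasible pair of lower cost. That argument uses only the existence of subsets of arbitrarily small positive measure, so even the scalar case of Lyapunov's theorem is avoided. A weak selection result (Lemma 2.4) remains necessary, since the theorem implies it (Remark 2.5), and we include its proof. Apart from elementary measure theory and topology, the only fact quoted is that a nonempty Borel subset of a Polish space is a continuous image of $\mathbb N^{\mathbb N}$ [11, Theorem 13.7].

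The ingredients have classical sources. The alternative between a multiplier and a finite packet of improving variations is the scheme of needle variations, for which see A.V. Dmitruk and N.P. Osmolovskii [8]. As explained there, for measurable controls the constraints are usually met by means of Brouwer's theorem. Their Remark 4 suggests varying the control on sets along which it is continuous, an idea close to our use of essential values. The exhaustion in Lemma 2.3 is an instance of the ordering arguments of I. Ekeland [9] and of H. Brézis and F.E. Browder [6]. It resembles the usual proof of Sierpiński's intermediate value theorem [15]. Lemma 2.4 is known, and its proof combines the capacitability argument [7] with von Neumann's lexicographic selection [13]. Our contribution is the direct proof of Balder's theorem that these ideas yield together.

## 2 Fritz John duality for Lyapunov type problems

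We keep the hypotheses of [5]. Thus $(T,\mathcal T,\mu)$ is a finite measure space, which need not be complete, and $S$ is a Suslin space, i.e., a Hausdorff continuous image of a Polish space. By $\mathcal M_S$ we denote the $(\mathcal T,\mathcal B(S))$-measurable maps from $T$ to $S$ with relatively compact range. The set $\mathcal U$ consists of measurable maps from $T$ to $S$ and is *decomposable*: it contains $\mathcal M_S$, and for $u,u'\in\mathcal U$ and $A\in\mathcal T$ it contains the map equal to $u$ on $A$ and to $u'$ elsewhere.

Fix integers $0\le m'\le m$. The integrands $f_0,\dots,f_m:T\times S\to(-\infty,+\infty]$ are $\mathcal T\otimes\mathcal B(S)$-measurable, and for each $u\in\mathcal U$

$$\min(f_i(\cdot,u(\cdot)),0)\ \ (i\le m')\quad\text{and}\quad |f_i(\cdot,u(\cdot))|\ \ (i>m')\quad\text{are integrable.}\tag{2.1}$$

The functions $g_i$ are defined on a subset $X$ of a vector space. Their values lie in $(-\infty,+\infty]$ for $i\le m'$ and in $\mathbb R$ for $i>m'$. In $(P_L)$ the symbol $\bowtie$ means $\le$ for $i\le m'$ and $=$ for $i>m'$. It is assumed throughout that

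$$\iota:=\inf(P_L)<+\infty.\tag{2.2}$$

We write $f$, $g$ and $I_f$ for the vectors with components $f_i$, $g_i$ and $I_{f_i}$, $0\le i\le m$, and we put $F(u,x):=I_f(u)+g(x)$. Norms are Euclidean. As is customary in convex analysis, the Lagrangian is infinite outside the effective domain of the data:

$$\lambda\cdot y:=+\infty\quad\text{if some component of }y\text{ equals }+\infty.\tag{2.3}$$

**Theorem 2.1 ([5, Theorem 2.2])** *Assume the setting above, with the convention (2.3).*

*(i) A feasible pair $(\hat u,\hat x)$ is optimal for $(P_L)$ if some $\hat\lambda\in\{1\}\times\mathbb R_+^{m'}\times\mathbb R^{m-m'}$ satisfies*

$$\begin{aligned}
&\hat u(t)\in\operatorname{argmin}_{s\in S}\hat\lambda\cdot f(t,s)\ \text{ for a.e. }t &&(s\text{-minimum principle}),\\
&\hat x\in\operatorname{argmin}_{x\in X}\hat\lambda\cdot g(x)&&(x\text{-minimum principle}),\\
&\hat\lambda_iF_i(\hat u,\hat x)=0\ \text{ for }i=1,\dots,m'&&(\text{complementarity}).
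\end{aligned}$$

*(ii) Let $\mu$ be nonatomic, $X$ convex, $g_0,\dots,g_{m'}$ convex and $g_{m'+1},\dots,g_m$ affine. Then every optimal pair $(\hat u,\hat x)$ satisfies these three conditions for some nonzero $\hat\lambda\in\{0,1\}\times\mathbb R_+^{m'}\times\mathbb R^{m-m'}$.*

For real-valued data (2.3) plays no role. The meaning of $0\cdot(+\infty)$ is not specified in [5], and the next example shows that it cannot be $0$.

**Example 2.2** Take $T=[0,1]$ with Lebesgue measure, $S=\mathbb R$, $\mathcal U=\mathcal L^1_{\mathbb R}$, $m'=0$, $m=1$, $X=\{0\}$ and $g=0$. Let $f_1(t,s):=s$, and let $f_0(t,s):=-\sqrt s$ for $s\ge0$ and $f_0(t,s):=+\infty$ for $s<0$. A feasible control of finite cost vanishes a.e., so $\hat u=0$ is optimal. Since $-\sqrt s+\hat\lambda_1s<0$ for small $s>0$, the $s$-minimum principle forces $\hat\lambda_0=0$. With $0\cdot(+\infty)=0$ it would then say that $0$ minimizes $\hat\lambda_1s$ over $\mathbb R$, so $\hat\lambda=0$ and part (ii) would be false. Under (2.3) the multiplier $(0,1)$ works.

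Part (i) is proved by the usual weak duality argument, as in [5].

PROOF OF THEOREM 2.1(i). For every feasible pair $(u,x)$, including $(\hat u,\hat x)$, and every $i\ge1$, the function $f_i(\cdot,u(\cdot))$ is integrable and $g_i(x)$ is finite. Since $\hat\lambda_0=1$, we may therefore integrate the $s$-minimum principle and add the $x$-minimum principle. This gives the middle inequality in

$$F_0(\hat u,\hat x)=\hat\lambda\cdot F(\hat u,\hat x)\le\hat\lambda\cdot F(u,x)\le F_0(u,x).$$

The outer relations follow from feasibility, complementarity and the signs of the $\hat\lambda_i$. Q.E.D.

Two lemmas prepare for part (ii). The first says that almost constant functions whose values point in sufficiently many directions can cancel any small vector exactly.

**Lemma 2.3** *Let $v_1,\dots,v_N\in\mathbb R^{m+1}$ and $\delta>0$ satisfy*

$$\min_j\lambda\cdot v_j<-2\delta\quad\text{for every unit vector }\lambda.\tag{2.4}$$

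*Let $A_1,\dots,A_N$ be measurable sets in a space with a finite nonatomic measure $\nu$, and let $h_j:A_j\to\mathbb R^{m+1}$ be measurable with $|h_j-v_j|\le\delta$. If $|y|<\delta\min_j\nu(A_j)$, then there are disjoint measurable sets $B_j\subset A_j$ such that*

$$y+\sum_j\int_{B_j}h_j\,d\nu=0.$$

PROOF. For a tuple $B=(B_1,\dots,B_N)$ of disjoint measurable sets $B_j\subset A_j$, let $r(B)$ be the left hand side above, and let $\nu(B):=\sum_j\nu(B_j)$. Call $B$ *admissible* if

$$|r(B)|+\delta\nu(B)\le|y|.$$

Order the tuples by componentwise inclusion. The tuple $B^0$ of empty sets is admissible. By dominated convergence, so is the union of any increasing sequence of admissible tuples. For $n\ge1$ choose an admissible $B^n\supset B^{n-1}$ whose measure is within $1/n$ of the supremum over all such choices. The union $B$ of the $B^n$ is admissible, and no admissible tuple containing $B$ has larger measure.

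Suppose that $r:=r(B)\ne0$. By (2.4) there is a $j$ for which the derivative of $\sigma\mapsto|r+\sigma v_j|$ at $0$, namely $r\cdot v_j/|r|$, is less than $-2\delta$. Hence

$$|r+\sigma v_j|\le|r|-2\delta\sigma\quad\text{for all small }\sigma>0.$$

As $\nu(B)\le|y|/\delta<\nu(A_j)$, the set $A_j\setminus\bigcup_iB_i$ has positive measure. By nonatomicity it has a subset of such a small measure $\sigma>0$ (split repeatedly and keep the smaller part). Add this subset to $B_j$. The new tuple $B'$ satisfies $\nu(B')=\nu(B)+\sigma$ and

$$|r(B')|\le|r+\sigma v_j|+\delta\sigma\le|r|-\delta\sigma.$$

So $B'$ is admissible, which is a contradiction. Q.E.D.

The second lemma is a standard consequence of measurable selection. We prove it directly, which also avoids completing the measure space. Outer measure is denoted by $\mu^*$.

**Lemma 2.4** *If the projection on $T$ of $E\in\mathcal T\otimes\mathcal B(S)$ has positive outer measure, then there are $u\in\mathcal M_S$ and $A\in\mathcal T$ with $\mu(A)>0$ such that $(t,u(t))\in E$ for all $t\in A$.*

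PROOF. The set $E$ lies in the $\sigma$-algebra generated by countably many measurable rectangles $T_n\times S_n$. Put $Z:=\{0,1\}^{\mathbb N}$ and $\xi:=(1_{T_n})_n:T\to Z$. Then $E=\{(t,s):(\xi(t),s)\in G\}$ for some nonempty Borel set $G\subset Z\times S$. Since $S$ is Suslin, $G$ is a continuous image of a Borel subset of a Polish space. By the fact quoted in section 1, $G$ is thus the range of a continuous map $(\varphi,\psi):\mathbb N^{\mathbb N}\to Z\times S$.

The projection of $E$ is $\xi^{-1}(\varphi(\mathbb N^{\mathbb N}))$. Fix $c>0$ below its outer measure. Since $\mu^*$ is continuous along increasing sequences, we can choose $k_1,k_2,\dots$ successively so that

$$\mu^*(\xi^{-1}(\varphi(L_n)))>c,\qquad\text{where }L_n:=\{\alpha\in\mathbb N^{\mathbb N}:\alpha_i\le k_i\text{ for }i\le n\}.$$

The set $K:=\bigcap_nL_n$ is compact. By a diagonal argument, any sequence $\alpha^n\in L_n$ has a subsequence converging to a point of $K$. Hence $\varphi(K)$ is the decreasing intersection of the closures of the sets $\varphi(L_n)$, and $A:=\xi^{-1}(\varphi(K))$ has measure at least $c$.

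For $z\in\varphi(K)$ let $\ell(z)$ be the lexicographically first point of the compact set $K\cap\varphi^{-1}(z)$. For a finite word $w$ let $K_w$ be the compact set of points of $K$ that begin with $w$. Then $\ell^{-1}(K_w)=\varphi(K_w)\setminus\bigcup_{w'}\varphi(K_{w'})$, where $w'$ runs over the earlier words of the same length. So $\ell$ is Borel measurable. Put $u:=\psi\circ\ell\circ\xi$ on $A$, and give $u$ a constant value in $\psi(K)$ elsewhere. Then $u$ is measurable, its range lies in the compact set $\psi(K)$, and $(\xi(t),u(t))\in G$ for $t\in A$. Q.E.D.

PROOF OF THEOREM 2.1(ii). By (2.1), (2.2) and optimality, $f(\cdot,\hat u(\cdot))$ is integrable, and $g(\hat x)$ and $\iota$ are finite. Put

$$e:=(1,0,\dots,0),\qquad P:=\mathbb R_+^{m'+1}\times\{0\}^{m-m'},\qquad \hat p:=\iota e-F(\hat u,\hat x)\in P.$$

The variations of $x$ and of the slack $\hat p$ form the set

$$C:=\{g(x)-g(\hat x)+p-\hat p:\ x\in X,\ g(x)\text{ finite},\ p\in P\}.$$

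It contains $0$, and it is convex by the hypotheses on $X$ and $g$.

For the variations of $u$, put $h(t,s):=f(t,s)-f(t,\hat u(t))$ on the measurable set $D$ where both terms are finite. Let $V$ be the set of *essential values* of $h$, that is, of all $v\in\mathbb R^{m+1}$ such that

$$\mu^*\{t:\ (t,s)\in D\text{ and }|h(t,s)-v|<\delta\text{ for some }s\}>0\quad\text{for every }\delta>0.$$

The complement of $V$ is covered by open balls for which this outer measure is zero, hence by countably many of them. Therefore, for all $t$ outside one null set,

$$h(t,s)\in V\quad\text{whenever }(t,s)\in D.\tag{2.5}$$

*Step 1: it suffices to find a unit vector $\lambda$ with $\lambda\cdot v\ge0$ for all $v\in V\cup C$.* For such a vector, (2.5) and (2.3) give the $s$-minimum principle. Taking $p=\hat p$ in $C$ gives the $x$-minimum principle. Taking $x=\hat x$ gives $\lambda\cdot p\ge\lambda\cdot\hat p$ for all $p\in P$. This means that $\lambda_i\ge0$ and $\lambda_i\hat p_i=0$ for $i\le m'$, which are the sign and complementarity conditions. If $\lambda_0>0$, divide $\lambda$ by $\lambda_0$.

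*Step 2: such a vector exists.* Otherwise the open sets $\{\lambda:\lambda\cdot v<-2\delta\}$, with $v\in V\cup C$ and $\delta>0$, cover the unit sphere. By compactness, (2.4) holds for some $\delta>0$ and some $v_1,\dots,v_k\in V$ and $v_{k+1},\dots,v_N\in C$, where $0\le k\le N$.

Let $\nu$ be the nonatomic measure on the disjoint union of $T$ and $[0,1]$ that equals $\mu$ on $T$ and Lebesgue measure on $[0,1]$. For $j\le k$, Lemma 2.4 gives $u_j\in\mathcal M_S$ and a set $A_j\subset T$ of positive measure on which $h_j:=h(\cdot,u_j(\cdot))$ is defined and within $\delta$ of $v_j$. For $j>k$, take $A_j:=[0,1]$ and $h_j:=v_j$. Apply Lemma 2.3 with $y=\varepsilon e$ for a small $\varepsilon>0$. It yields disjoint sets $B_j\subset A_j$ with

$$\varepsilon e+\sum_{j\le k}\int_{B_j}h_j\,d\mu+\sum_{j>k}\nu(B_j)v_j=0.\tag{2.6}$$

Define $u:=u_j$ on $B_j$ for $j\le k$, and $u:=\hat u$ on the rest of $T$. Then $u\in\mathcal U$ by decomposability, and the first sum in (2.6) equals $I_f(u)-I_f(\hat u)$. The sets $B_j$, $j>k$, are disjoint in $[0,1]$, so the second sum is a convex combination of $0,v_{k+1},\dots,v_N$. It therefore lies in $C$ and equals $g(x)-g(\hat x)+p-\hat p$ for some $x\in X$ and $p\in P$. Now (2.6) reads

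$$F(u,x)=(\iota-\varepsilon)e-p.$$

Thus $(u,x)$ is feasible and has cost at most $\iota-\varepsilon$, contrary to the definition of $\iota$. Q.E.D.

**Remark 2.5** For nonatomic $\mu$, Lemma 2.4 is contained in the case $m=0$ of the theorem. Take $\mathcal U=\mathcal M_S$, $f_0=-1_E$, $X=\{0\}$ and $g_0=0$. If the conclusion of the lemma fails, every control has cost $0$ and is optimal. The $s$-minimum principle then shows that almost every section of $E$ is empty.

**Remark 2.6** The proof works at a given optimal pair, as the theorem does. It does not address the supplementary statement in [5, Remark 2.4] about the dual value of a problem without optimal solutions.

## 3 Kuhn-Tucker characterization for Lyapunov type problems

We conclude with the consequences drawn in [5, Theorem 3.3 and Corollary 3.4]. The hypotheses (2.1), (2.2) and the convention (2.3) remain in force. Each $g_i$ is now a constant $-\gamma_i$, so the variable $x$ disappears and the constraints become $I_{f_i}(u)\bowtie\gamma_i$. Write $\Lambda:=\mathbb R_+^{m'}\times\mathbb R^{m-m'}$.

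**Definition 3.1 ([5])** *The integrand constraint qualification (ICQ) holds if no $u\in\mathcal U$ satisfies the $s$-minimum principle with a multiplier $(0,\lambda)$, $\lambda\in\Lambda\setminus\{0\}$.*

For real-valued $f_0$ this condition involves only $f_1,\dots,f_m$, as in the formula of [5, Definition 3.1]. In general, (2.3) confines the minimization to the effective domain of $f_0$ as well. Without that restriction Example 2.2 would satisfy the ICQ and contradict the next result.

**Corollary 3.2 ([5])** *Let $\mu$ be nonatomic and let the ICQ hold. Let $\tilde\Lambda\subset\Lambda$ contain every $\lambda\in\Lambda$ for which some $u\in\mathcal U$ satisfies the $s$-minimum principle with multiplier $(1,\lambda)$. Then $\hat u\in\mathcal U$ is optimal if and only if it is feasible and satisfies the $s$-minimum principle and complementarity with a multiplier $(1,\lambda)$, $\lambda\in\tilde\Lambda$. In particular, $(P_L)$ has an optimal solution if and only if such a pair $(\hat u,\lambda)$ exists.*

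PROOF. Sufficiency is Theorem 2.1(i). If $\hat u$ is optimal, Theorem 2.1(ii) provides a nonzero multiplier, and the ICQ excludes $\hat\lambda_0=0$. So the multiplier has the form $(1,\lambda)$, and $\lambda\in\tilde\Lambda$ by the hypothesis on that set. Q.E.D.
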